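# A Short Proof for Universal Outliers in Hierarchical k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical clustering describes a data set at all scales at once, so the points that it discards as noise must be chosen for all numbers of clusters simultaneously. Lattanzi, Leonardi, Mirrokni and Razenshteyn proved that every finite metric space has a set of at most $z^2$ points whose removal leaves, for every $k$, a $k$-center cost within a constant factor of the optimum with $z$ outliers. Their factor is 28 for existence and 2163 in polynomial time.

In this paper we prove both statements with factor 6 by one short argument. The construction repeats a single step $z$ times: take the remaining point whose $z$-th nearest neighbor in the input is farthest away, and delete all points strictly closer to it than that neighbor. The analysis consists of two cases of a few lines each. By a separate argument we show that, for every fixed factor of at least 16, the worst-case number of points that must be removed is exactly $\sum_{j=1}^{z}\lfloor z/j\rfloor=z\ln z+O(z)$. This corrects the earlier claim that $\Omega(z^2)$ points are necessary.

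## 1. INTRODUCTION

Hierarchical clustering organizes data into nested partitions, one for each number $k$ of clusters. Under the $k$-center objective a partition is charged for its largest radius, and Dasgupta and Long [3] showed that a single hierarchy can be within a factor 8 of optimal for all $k$. This objective is sensitive to noise, since a few remote points can determine its value. The usual remedy is to let a solution ignore $z$ outliers [2].

Combining the two requirements is delicate, because the best outliers for one value of $k$ may form a cluster for another. Lattanzi, Leonardi, Mirrokni and Razenshteyn [8] therefore introduced *universal outliers*: one set $S$ is removed in advance, and the remaining points must compete, for every $k$, with an optimum that chooses its own $z$ outliers. Their main theorem says that $z^2$ universal outliers suffice for a constant factor and can be found in polynomial time.

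Their proof scans $k=1,\dots,n$, solves an instance with outliers for each $k$, and maintains a set that points can both enter and leave. It then has to show that later updates do little harm to earlier values of $k$. This takes seven lemmas for existence, and six more to repeat the argument with approximate solutions.

**Our Contributions.** Our main contribution is a simpler proof of this theorem. For every metric space with $n$ points and every integer $z\ge1$ we show the following.

1. A set of at most $z^2$ universal outliers with approximation factor 6 can be found in $O(n^2)$ time (Theorem 1). This implies Theorems 3 and 11 of [8].

2. In $O(n^2)$ time one can build a hierarchy on the remaining points whose cost, for every $k$, is at most 24 times the optimum with $z$ outliers (Corollary 3). This implies Corollary 12 of [8].

The construction in item 1 never refers to $k$, solves no clustering instance, and never restores a deleted point. Each $k$ is therefore analyzed on its own, using only the triangle inequality and the pigeonhole principle. The whole proof is in Section 4.

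Lemma 1 of [8] asserts that the size $z^2$ is asymptotically optimal. For the guarantee stated in their main theorem this is not the case. The correct size is $\tau(z)=\sum_{j=1}^z\lfloor z/j\rfloor$.

3. For every $z$ and every factor $\alpha\ge 1$, some set of points on the line needs at least $\tau(z)$ universal outliers (Theorem 4).

4. In every finite metric space, $\tau(z)$ universal outliers suffice for factor 16, and for factor 48 in polynomial time (Theorem 5).

Items 3 and 4 play no part in the proof of the main theorem. We do not consider the stochastic model of [8].

## 2. RELATED WORK

The closest work is [8], which contains the only earlier proof of the theorem that we know. Charikar et al. [2] gave a 3-approximation for $k$-center with outliers for a single $k$. Bounding the $k$-center cost through separated sets goes back to Gonzalez [5] and to Hochbaum and Shmoys [6].

Ranking points by the distance to their $z$-th nearest neighbor is the outlier score of Ramaswamy, Rastogi and Shim [11]. The observation that a ball with more than $z$ points contains a non-outlier is used by McCutchen and Khuller [10] and in [8]. Jiang and Zhou [7, Appendix C.2] use it to show that deleting the $z$ points with the highest nearest-neighbor score loses a factor 3 for $k$-center, provided that every optimal cluster has at least $3z$ points. The first case of our analysis is this same observation.

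A hierarchy must also handle small clusters. For this we delete whole neighborhoods, which gives the second case of the analysis. That case trades $z$ deleted neighborhoods against $z$ outliers. A related exchange is used to bound the size of the outlier set in [8, Lemma 4].

The hierarchy in Section 5 is that of Dasgupta and Long [3]. Section 6.2 uses the known technique of nesting solutions of geometrically increasing cost [1, 9]. The sizes $\lfloor z/j\rfloor$ are familiar from constructions of universal trees; see, e.g., [4].

## 3. PRELIMINARIES

Let $(X,d)$ be a metric space with $n$ points and let $z\ge1$ be an integer. We write $B(u,r)=\{v\in X: d(u,v)\le r\}$. For $Y\subseteq X$, let $\mathrm{OPT}_k(Y)$ be the least $r$ such that at most $k$ balls of radius $r$ with centers in $Y$ cover $Y$, with $\mathrm{OPT}_k(\emptyset)=0$. The optimum with $z$ outliers is

$$\mathrm{OPT}^z_k=\min_{|O|\le z}\mathrm{OPT}_k(X\setminus O).$$

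A set $S\subseteq X$ is a *set of universal outliers with factor* $\alpha$ if $\mathrm{OPT}_k(X\setminus S)\le\alpha\cdot\mathrm{OPT}^z_k$ for all $1\le k\le n$. We assume $n>z$, since otherwise we can delete all points but one. Running times count distance evaluations and arithmetic operations.

As in [8], a hierarchy on $X\setminus S$ is an ordering $c_1,\dots,c_m$ of its points together with a parent $\pi(c_i)\in\{c_1,\dots,c_{i-1}\}$ for each $i>1$. At level $k$, each point $u$ is assigned to the first of $u,\pi(u),\pi(\pi(u)),\dots$ that has index at most $k$. The cost of level $k$ is the largest distance from a point to the point it is assigned to.

Finally, a set is *$D$-separated* if any two of its points are at distance strictly greater than $D$.

## 4. UNIVERSAL OUTLIERS FOR K-CENTER

In this section we prove the main theorem. The idea is that a point with many close neighbors is harmless, because one of those neighbors is served by the optimum. So we delete the neighborhoods of the most isolated points. For $u\in X$ define

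$$\rho(u)=\min\{r: |B(u,r)|>z\},\qquad N(u)=\{v\in X: d(u,v)<\rho(u)\}.$$

Thus $\rho(u)$ is the distance from $u$ to its $z$-th nearest other point, and $|N(u)|\le z$. Both are computed once, in $X$, and are never updated.

**Algorithm 1** Deleting isolated neighborhoods

    1: S ← ∅
    2: for i = 1, ..., z, stopping if S = X, do
    3:     x_i ← a point of X \ S with the largest ρ
    4:     S ← S ∪ N(x_i)
    5: end for

**Theorem 1.** *For every metric space $(X,d)$ with $n$ points and every integer $z\ge1$ there is a set $S\subseteq X$ such that*

- $|S|\le z^2$,
- $\mathrm{OPT}_k(X\setminus S)\le 6\cdot\mathrm{OPT}_k^z$ *for every* $1\le k\le n$,
- *$S$ can be computed in $O(n^2)$ time.*

We take $S$ to be the output of Algorithm 1. One lemma suffices for the analysis.

**Lemma 2.** *Fix $k$ and let $D=2\cdot\mathrm{OPT}^z_k$. Every $3D$-separated set $Y\subseteq X\setminus S$ has at most $k$ points.*

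*Proof.* Fix an optimal solution with $k$ centers and at most $z$ outliers, and call the non-outliers *inliers*. Two inliers with the same center are within distance $D$, so a $D$-separated set of inliers has at most $k$ points. It is therefore enough to find $|Y|$ inliers that are $D$-separated.

*Case 1: $\rho(y)\le D$ for all $y\in Y$.* Each ball $B(y,D)$ has more than $z$ points, so we can pick an inlier in it. These $|Y|$ inliers have pairwise distances greater than $3D-2D=D$.

*Case 2: $\rho(y)>D$ for some $y\in Y$.* Since $y$ is never deleted, all $z$ rounds take place, and $\rho(x_i)\ge\rho(y)>D$ in each of them. So after round $i$ the set $S$ contains $B(x_i,D)$. Hence $x_i$ is at distance greater than $D$ from every later $x_j$ and from every point of $Y$. Thus $\{x_1,\dots,x_z\}\cup Y$ is a $D$-separated set of $z+|Y|$ points, and at least $|Y|$ of them are inliers. ∎

*Proof (of Theorem 1).* Each round adds at most $z$ points, so $|S|\le z^2$. Given $k$, take an inclusion-maximal $3D$-separated subset of $X\setminus S$. It has at most $k$ points by Lemma 2, and by maximality every point of $X\setminus S$ is within $3D=6\cdot\mathrm{OPT}^z_k$ of it. Each value $\rho(u)$ takes $O(n)$ time by linear-time selection, and each of the at most $z<n$ rounds takes $O(n)$ time. ∎

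The proof uses only that the optimal clusters have diameter at most $D$. So the theorem also holds if the optimum may place its centers at outliers or in an ambient space, while ours stay in $X\setminus S$.

## 5. A HIERARCHY ON THE REMAINING POINTS

Theorem 1 and the 8-approximation of [3] immediately give a hierarchy with factor 48. Using Lemma 2 inside the argument of Dasgupta and Long saves a factor 2. We include their argument for completeness.

**Corollary 3.** *In $O(n^2)$ time one can compute a set $S$ of at most $z^2$ points and a hierarchy on $X\setminus S$ whose cost at every level $k$ is at most $24\cdot\mathrm{OPT}^z_k$.*

*Proof.* Take $S$ from Algorithm 1 and order $X\setminus S$ as $c_1,\dots,c_m$ by farthest-first traversal. That is, $c_1$ is arbitrary and $c_i$ maximizes the distance to $\{c_1,\dots,c_{i-1}\}$. Call this distance $R_i$ and put $R_1=\infty$, so that $R_1\ge R_2\ge\cdots$.

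Levels $k\ge m$ have cost zero. For $k<m$ the points $c_1,\dots,c_{k+1}$ have pairwise distances at least $R_{k+1}$, so Lemma 2 gives $R_{k+1}\le6\cdot\mathrm{OPT}^z_k$.

For $i>1$ let $q_i$ be the least number of the form $2^t$, $t\in\mathbb Z$, with $q_i\ge R_i$. The points $c_j$ with $R_j>q_i$ form a prefix that contains $c_1$ and ends before $c_i$. The first point after this prefix is farthest from it and is within $q_i$ of it. So we can choose $\pi(c_i)$ in the prefix with $d(c_i,\pi(c_i))\le q_i$.

Now follow parents from any point until the index is at most $k$. The values $q_i$ of the points that we leave are strictly increasing powers of two, none larger than $q_{k+1}$. So the distance traveled is at most $2q_{k+1}\le4R_{k+1}\le24\cdot\mathrm{OPT}^z_k$. The ordering and the parents take $O(n^2)$ time. ∎

## 6. THE NUMBER OF UNIVERSAL OUTLIERS

In this section we show that, for every fixed factor $\alpha\ge16$, the worst-case number of universal outliers is exactly $\tau(z)=\sum_{j=1}^z\lfloor z/j\rfloor$. We first give the lower bound and then the matching construction.

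This result conflicts with the $\Omega(z^2)$ bound in [8, Lemma 1], so we point out the step of that proof that fails. It exhibits an instance in which the good sets of $z$ outliers, for $k=1,\dots,z-1$, have a union of quadratic size, and it infers that $S$ contains this union. However, $S$ may have more than $z$ points, and so it may reach the same costs by deleting other points.

In the notation of that proof, with $t=z$, delete $U_{z-1}$ and all negative points, which is $2z-2$ points in total. For $k\le z-1$, put one center in $U_0$ and one in each of the $k-1$ rightmost remaining groups. The cost is $O(\log^{z-k-1}n)$, the same order as the optimum given there. The argument in [8] addresses a stronger requirement, that $S$ *contain* a good set of $z$ outliers for each $k$. Their main theorem does not impose this requirement.

### 6.1 Lower bound

**Theorem 4.** *For every integer $z\ge1$ and every $\alpha\ge1$ there is a finite set $X\subset\mathbb R$ in which every set of universal outliers with factor $\alpha$ has at least $\tau(z)$ points.*

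*Proof.* Let $\varepsilon=1/(4\alpha(z+1))$. A *group at $p$* is a set of points in $[p,p+\varepsilon^{z+1}]$. Place a group of $\tau(z)$ points, the *core*, at 0. For each $j=1,\dots,z$, place $j$ groups of *rank* $j$ at $\varepsilon^j,2\varepsilon^j,\dots,j\varepsilon^j$, each with $\lfloor z/j\rfloor$ points. Let $S$ be a set of universal outliers with factor $\alpha$.

Fix $j$ and let $k=1+j(j-1)/2$. Discard the groups of rank $j$, which have at most $z$ points in total. Use one center in each group of smaller rank, and one center for all other points, which lie in $[0,(z+1)\varepsilon^{j+1}]$. This shows

$$\mathrm{OPT}_k(X\setminus S)\le\alpha\cdot\mathrm{OPT}^z_k\le\alpha(z+1)\varepsilon^{j+1}=\varepsilon^j/4 .$$

The core and the groups of rank at most $j$ are $k+j$ groups at pairwise distances at least $\varepsilon^j-\varepsilon^{z+1}>\varepsilon^j/2$. So $X\setminus S$ meets at most $k$ of them, and $S$ contains at least $j$ of them entirely.

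If $S$ contains the core, we are done. Otherwise, for $j=1,\dots,z$ in turn, we can pick a group of rank at most $j$ that is contained in $S$ and was not picked before. It has at least $\lfloor z/j\rfloor$ points, so $|S|\ge\tau(z)$. ∎

### 6.2 Upper bound

**Theorem 5.** *For every finite metric space and every integer $z\ge1$,*

- *there is a set of at most $\tau(z)$ universal outliers with factor 16,*
- *a set of at most $\tau(z)$ universal outliers with factor 48 can be found in polynomial time.*

Suppose that for each $k$ we are given a set $O_k$ of at most $z$ points and at most $k$ balls of radius $r_k$ that cover $X\setminus O_k$, where $r_n=0$. Put $k_0=1$. As long as $r_{k_\ell}>0$, let $k_{\ell+1}$ be the least $k>k_\ell$ with $r_k<r_{k_\ell}/4$. The sequence ends at some $k_L$ with $r_{k_L}=0$. We first turn the selected solutions into nested partitions.

**Lemma 6.** *There are partitions $P_0,\dots,P_L$ of $X$, each refining the previous one, such that the parts of $P_\ell$ have diameter at most $4r_{k_\ell}$, and all but at most $k_\ell$ of them are contained in $O_{k_\ell}$.*

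*Proof.* Let $P_{L+1}$ consist of singletons, and build $P_\ell$ from $P_{\ell+1}$ for $\ell=L,\dots,0$. Each part of $P_{\ell+1}$ that is not contained in $O_{k_\ell}$ meets one of the balls given for $k_\ell$. Assign it to one such ball, and merge the parts assigned to the same ball. Keep the other parts unchanged.

By induction the parts of $P_{\ell+1}$ have diameter at most $r_{k_\ell}$. So a merged part has diameter at most $r_{k_\ell}+2r_{k_\ell}+r_{k_\ell}$. ∎

We now delete parts greedily, starting with the smallest size limit. Call a part *alive* if it is not contained in the current set $S$.

**Algorithm 2** Deleting parts of bounded size

    1: S ← ∅
    2: for j = z, z−1, ..., 1 do
    3:     if some P_ℓ, 0 ≤ ℓ ≤ L, has an alive part A with |A| ≤ z/j then
    4:         choose such a pair (ℓ, A) with the least ℓ
    5:         S ← S ∪ A
    6:     end if
    7: end for

**Lemma 7.** *For every $0\le \ell\le L$, at most $k_\ell+j-1$ parts of $P_\ell$ are alive after the round with index $j$.*

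*Proof.* By Lemma 6, $P_\ell$ has at most $k_\ell+z$ parts. So, by downward induction on $j$, at most $k_\ell+j$ parts are alive before round $j$, and we need only consider the case of equality.

In that case at least $j$ alive parts lie inside $O_{k_\ell}$, and one of them has at most $z/j$ points. The round therefore chooses an alive part $A$ of some $P_{\ell'}$ with $\ell'\le\ell$. This $A$ is a union of parts of $P_\ell$, at least one of which is alive. Adding $A$ to $S$ thus lowers the count. ∎

*Proof (of Theorem 5).* Round $j$ adds at most $\lfloor z/j\rfloor$ points, so $|S|\le\tau(z)$. Given $k$, take the largest $\ell$ with $k_\ell\le k$. By the choice of the sequence, $r_{k_\ell}\le4r_k$. By Lemma 7 with $j=1$, the set $X\setminus S$ meets at most $k_\ell\le k$ parts of $P_\ell$. Choosing a point of $X\setminus S$ as a center in each of them gives

$$\mathrm{OPT}_k(X\setminus S)\le4r_{k_\ell}\le16\,r_k .$$

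Starting from optimal solutions proves the first statement. For the second we use the algorithm of [2], which in polynomial time finds at most $k$ balls of radius at most $3\cdot\mathrm{OPT}^z_k$ that cover all but at most $z$ points. Since $L<n$, the remaining steps also take polynomial time. ∎

Running the 8-approximation of [3] on $X\setminus S$ gives a constant-factor hierarchy with at most $\tau(z)$ universal outliers. Theorem 4 applies to hierarchies too, because level $k$ costs at least $\mathrm{OPT}_k(X\setminus S)$.
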